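# A short proof of the row-sparse recovery bounds for elliptical copula regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Genest showed that a row-sparse coefficient matrix in an elliptical copula multivariate response regression model can be estimated from Kendall's tau at the rate available in the Gaussian linear model. A short, self-contained proof is given of their theorem on the group Dantzig selector and of its group Lasso companions. It uses no covering argument and imports no theorem on rank correlation matrices or on penalized estimation. The conclusions are slightly stronger than the original ones. Largest eigenvalues replace condition numbers, and the optimal rate no longer requires $\ln(p)/\sqrt n$ to be bounded.

**MSC 2020 subject classifications:** Primary 62J07; secondary 62H20, 60E15.

**Keywords and phrases:** Copula, Dantzig selector, group Lasso, Kendall's tau, Maurey's empirical method, U-statistic.

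## 1. Introduction

Consider $q$ responses $Y$ and $p$ covariates $X$ which, after unknown strictly increasing transformations of their coordinates, are jointly elliptical and obey the linear model

$$g(Y)^\top=f(X)^\top B^*+\varepsilon^\top. \tag{1.1}$$

The aim is to estimate the $p\times q$ matrix $B^*$ from $n$ observations of $(X,Y)$ when only $s$ of its rows are nonzero.

Cai and Zhang [3] treated a single response under a Gaussian copula. Zhao and Genest [17] treated the general model. Their main result, Theorem 5.7 in [17], shows that a rank-based group Dantzig selector, weighted by an estimate of the precision matrix of $\varepsilon$, has Frobenius error of order $\sqrt{s(q+\ln p)/n}$. This is the rate found by Lounici et al. [8] when the transformations are absent and the errors are Gaussian. Theorem 5.4 and Proposition 5.5 in [17] are the versions for the group Lasso. All three statements are proved below, including the analysis of the estimated precision matrix.

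The proof in [17] is the only one that we know. It contains two net arguments for the gradient of the loss. It also relies on six lemmas of Barber and Kolar [1], among them a sparse spectral norm bound for Kendall's tau and an infinite rank-one expansion of a cosine matrix, and on theorems of Negahban et al. [10] and Ravikumar et al. [13]. Four observations shorten it.

1. The gradient is measured one row at a time. Within a row, the cosine weights form a fixed diagonal contraction, so they need no expansion. A single Gaussian integral then replaces both net arguments.
2. The error of Kendall's tau matrix has zero diagonal. Its quadratic form at any vector is therefore, up to scale, an *exact average* of its values at sums of $s+1$ signed basis vectors. A union bound over these sums replaces the sparse spectral norm bound.
3. The resulting bound depends on a matrix only through the lengths of its rows. This disposes of the cosine weights and of the precision matrix in the curvature of the loss.
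4. The precision matrix is needed only to within ten percent, in relative terms. One fixed point gives this accuracy together with the existence of the estimator, and no error rate has to be carried through the later steps.

Most of the individual devices are known. The averaging in the second observation is Maurey's method, which Oliveira [12, Lemma 5.1] used to pass from all sparse vectors to general ones; here it starts from a finite set. The Gaussian integral is used as in Hsu et al. [7], and the power series for the cosine weights as in Wegkamp and Zhao [15]. The fixed point is a compact form of the primal-dual witness of [13], and Lemma 5.2 is the usual cone argument [2, 10]. From [17] we keep the Taylor expansion of the sine, the use of Hoeffding's averaging [6] with a sign times a sub-Gaussian variable, and the bound on the residual covariance.

The sub-Gaussianity of Gaussian sign vectors was raised as a question by Han and Liu [5]. Barber and Kolar [1] established it with the condition number as variance factor; see also Zou and Vershynin [18]. Lemma 5.1 has the largest eigenvalue instead. It is a special case of Theorem 1(i) of Chen et al. [4], and we prove it in a few lines by Neveu's method for hypercontractivity [11]. For Gaussian copulas only, related bounds were obtained by Mitra and Zhang [9] and, with normal scores, by T. Zhao [16].

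### 1.1. Plan of the paper

Section 2 describes the model and states the only probabilistic estimate required. Section 3 concerns the precision matrix. Section 4 states the recovery bounds and checks that they contain those of [17]. The proofs occupy Section 5, and Section 6 gives some closing remarks.

### 1.2. Notations and conventions

Scalar functions act entry by entry, $\circ$ is the Hadamard product, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $e_k$ is the $k$th basis vector. The entry-wise norms are $\|\cdot\|_{\ell_r}$ and the operator norm is $\|\cdot\|_{\rm op}$. The largest absolute column sum and row sum are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

Let $\mathcal R(A)$ be the sum, and $\mathcal R^*(A)$ the maximum, of the Euclidean lengths of the rows of $A$. These norms are dual to each other, and $\mathcal R(AB)\le\mathcal R(A)\|B\|_{\rm op}$, with the same inequality for $\mathcal R^*$. Vectors count as one-column matrices. Expanding over pairs of rows gives

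$$|\langle U,AU\rangle|\le\|A\|_{\ell_\infty}\mathcal R(U)^2. \tag{1.2}$$

For $S\subset[p]=\{1,\dots,p\}$, the matrix $\Delta_S$ is $\Delta$ with its rows outside $S$ set to zero. On the cone $\mathbb C(S,c)=\{\Delta:\mathcal R(\Delta_{S^c})\le c\,\mathcal R(\Delta_S)\}$, the Cauchy–Schwarz inequality gives

$$\mathcal R(\Delta)\le(1+c)\sqrt{|S|}\,\|\Delta\|_{\ell_2}. \tag{1.3}$$

As in [17], $n$ is even and $C_1=\sqrt2\,\pi$. We take $p,q\ge2$, since the probability bounds are otherwise void.

## 2. Model setup and rank-based estimation

Let $Z=(X^\top,Y^\top)^\top$. Assume that $(f(X)^\top,g(Y)^\top)^\top=A\theta$, where $A$ is invertible and $\theta$ is a spherically symmetric vector whose length has a continuous law. Its covariance matrix $\Sigma$ has unit diagonal, and $f(X)$ is uncorrelated with $\varepsilon$. Writing $\Lambda=\operatorname{cov}(\varepsilon)$ and $\Omega=\Lambda^{-1}$, we get from (1.1) that

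$$\Sigma_{XY}=\Sigma_{XX}B^*,\qquad \Lambda=\Sigma_{YY}-B^{*\top}\Sigma_{XX}B^*.$$

Let $S$ index the nonzero rows of $B^*$, and let $s=|S|$.

Given independent copies $Z_1,\dots,Z_n$ of $Z$, put $\xi=\operatorname{sgn}(Z_1-Z_2)$ and

$$T=\mathrm E(\xi\xi^\top),\qquad \widehat T=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(Z_i-Z_j)\operatorname{sgn}(Z_i-Z_j)^\top .$$

By monotonicity, $\xi=\operatorname{sgn}\{A(\theta_1-\theta_2)\}$. The vector $\theta_1-\theta_2$ is spherically symmetric and almost surely nonzero, so its direction is uniform. As $AA^\top$ is proportional to $\Sigma$, it follows that $\xi$ has the law of the sign of an $\mathcal N(0,\Sigma)$ vector. In particular, Sheppard's classical formula gives $\Sigma=\sin(\pi T/2)$.

The estimator of $\Sigma$ is $\widehat\Sigma=\sin(\pi\widehat T/2)$, with error $W=\widehat\Sigma-\Sigma$. Let $\widehat\Sigma^+_{XX}$ be a positive semidefinite matrix nearest to $\widehat\Sigma_{XX}$ in $\|\cdot\|_{\ell_\infty}$. By the triangle inequality,

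$$\|\widehat\Sigma^+_{XX}-\Sigma_{XX}\|_{\ell_\infty}\le2\|W_{XX}\|_{\ell_\infty}. \tag{2.1}$$

Set $\sigma_X^2=\|\Sigma_{XX}\|_{\rm op}$ and $\sigma_Y^2=\|\Sigma_{YY}\|_{\rm op}$, both of which are at least $1$. Also set

$$\delta_X=C_1\sqrt{\frac{\ln(p^2)}n},\quad \delta_{XY}=C_1\sqrt{\frac{\ln(pq)}n},\quad \delta_Y=C_1\sqrt{\frac{\ln(q^2)}n},\quad \rho=\sqrt{\frac{q+\ln(p^2)}n}.$$

**Proposition 2.1.** *Suppose that $\sqrt s\,\delta_X\le1/64$. With probability at least $1-(1/p+1/q)^2-1/p$, we have*

$$\|W_{XX}\|_{\ell_\infty}\le0.9\,\delta_X,\qquad\|W_{XY}\|_{\ell_\infty}\le\delta_{XY},\qquad\|W_{YY}\|_{\ell_\infty}\le\delta_Y, \tag{2.2}$$

$$\mathcal R^*(W_{XY})\le9\sigma_Y\rho,\qquad \mathcal R^*(W_{XX}B^*\Omega)\le9\sigma_X\|B^*\Omega\|_{\rm op}\,\rho, \tag{2.3}$$

*and, if $s\ge1$, for every matrix $U$ with $p$ rows,*

$$|\langle U,W_{XX}U\rangle|\le13\,\sigma_X^2\sqrt s\,\delta_X\{\|U\|_{\ell_2}^2+\mathcal R(U)^2/s\}. \tag{2.4}$$

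## 3. Estimation of the precision matrix

The procedure of [17] begins with a matrix $\widetilde B$ whose $\ell$th column minimizes

$$\beta^\top\widehat\Sigma^+_{XX}\beta/2-\beta^\top\widehat\Sigma_{XY}e_\ell+\lambda_\ell\|\beta\|_{\ell_1}.$$

It then forms $\widehat\Lambda=\widehat\Sigma_{YY}-\widetilde B^\top\widehat\Sigma_{XX}\widetilde B$ and the graphical Lasso estimator

$$\widehat\Omega=\operatorname*{argmin}_{\Theta\succ0}\{\langle\Theta,\widehat\Lambda\rangle-\ln\det\Theta+\lambda_\Omega\|\Theta\|_{\ell_1,\rm off}\}, \tag{3.1}$$

where the penalty omits the diagonal.

Let $\beta_\ell^*$ be the $\ell$th column of $B^*$, with support $S_\ell$ of size $s_\ell$. Let $J\subset[q]^2$ be the support of $\Omega$, and let $d$ be the largest number of nonzero entries in a row of $\Omega$. Put $\Gamma=\Lambda\otimes\Lambda$, $\kappa_\Lambda=\|\Lambda\|_\infty$ and $\kappa_\Gamma=\|(\Gamma_{JJ})^{-1}\|_\infty$.

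**Assumption 3.1.**

(a) *For each $\ell\in[q]$, there is $\kappa_\ell>0$ such that $x^\top\Sigma_{XX}x\ge2\kappa_\ell\|x\|_{\ell_2}^2$ on $\mathbb C(S_\ell,3)$, and*

$$32s_\ell\delta_X\le\kappa_\ell,\qquad\lambda_\ell\ge2(2\|\beta_\ell^*\|_{\ell_1}\delta_X+\delta_{XY}).$$

(b) *There is $\alpha\in(0,1]$ such that $\|\Gamma_{eJ}(\Gamma_{JJ})^{-1}\|_{\ell_1}\le1-\alpha$ for every $e\notin J$.*

(c) *With $b=24\max_\ell(s_\ell\lambda_\ell/\kappa_\ell)$ and $\delta=b(2\|B^*\|_1+b)+\|B^*\|_1^2\delta_X+\delta_Y$, one has $\lambda_\Omega=8\delta/\alpha$ and*

$$3(1+8/\alpha)^2\max(\kappa_\Lambda\kappa_\Gamma,\kappa_\Lambda^3\kappa_\Gamma^2)\,d\,\delta\le1. \tag{3.2}$$

These are the hypotheses of Proposition 4.2 in [17], except that the constant there is $6$ rather than $3$. Condition (b) and the degree $d$ are understood as in [13], from which they are taken. The spare factor $2$ also covers the convention in which $d\ge1$ counts off-diagonal entries only.

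**Proposition 3.2.** *If Assumption 3.1 and (2.2) hold, then (3.1) has a unique solution, and*

$$\|\Lambda\widehat\Omega\|_{\rm op}\le1.1,\qquad0.9\,\Omega\preceq\widehat\Omega\preceq1.1\,\Omega. \tag{3.3}$$

## 4. Estimation of the coefficient matrix under row sparsity

### 4.1. Preliminaries

Define the loss

$$\mathcal L(B)=\langle B,\widehat\Sigma_{XX}B\widehat\Omega\rangle/2-\langle B,\widehat\Sigma_{XY}\widehat\Omega\rangle,$$

and let $\mathcal L^+$ be the same loss with $\widehat\Sigma^+_{XX}$ in place of $\widehat\Sigma_{XX}$. For $\kappa>0$, the restricted eigenvalue condition $\mathrm{RE}(c,\kappa)$ is that

$$\langle\Delta,\Sigma_{XX}\Delta\Omega\rangle\ge2\kappa\|\Delta\|_{\ell_2}^2\quad\text{for all }p\times q\text{ matrices }\Delta\in\mathbb C(S,c).$$

This is Assumption 5.3 of [17] when $c=3$, and Assumption 5.6 when $c=1$. For an estimator $\widehat B$ with tuning parameter $\lambda$, the conclusion sought is

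$$\|\widehat B-B^*\|_{\ell_2}\le4\sqrt s\,\lambda/\kappa,\qquad\mathcal R(\widehat B-B^*)\le8s\lambda/\kappa. \tag{4.1}$$

The relevant size of the tuning parameter is

$$\lambda_0=10\,(\sigma_X\|B^*\Omega\|_{\rm op}+\sigma_Y\|\Omega\|_{\rm op})\,\rho .$$

The statements in [17] involve an unspecified absolute constant $C_2$, and we obtain them with $C_2=10$. They also involve the condition numbers $\mathcal C(\Sigma_{XX})$ and $\mathcal C(\Sigma_{YY})$. These are at least $\sigma_X^2$ and $\sigma_Y^2$, because the smallest eigenvalue of a correlation matrix is at most $1$.

### 4.2. The group Lasso approach

A group Lasso estimator is any minimizer of $\mathcal L^++\lambda\mathcal R$.

**Theorem 4.1.** *Suppose that Assumption 3.1 and $\mathrm{RE}(3,\kappa)$ hold, and that*

$$32\,\|\Omega\|_{\rm op}\,s\,\delta_X\le\kappa. \tag{4.2}$$

*With probability at least $1-(1/p+1/q)^2-1/p$, group Lasso estimators exist and satisfy (4.1) in each of the following cases:*

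(a) $\lambda\ge2\|\Omega\|_{\rm op}(2\sqrt q\,\|B^*\|_1\delta_X+10\sigma_Y\rho)$;

(b) $\lambda\ge2\lambda_0$ *and* $\widehat\Sigma_{XX}\succeq0$.

Once nonnegative terms are discarded, the hypothesis $\kappa'_{\rm G}\ge\kappa_{\rm G}/2$ of [17] implies (4.2). In the same way, their conditions (5.9) and (5.13) imply the bounds on $\lambda$ in (a) and (b). Thus Theorem 4.1 contains Theorem 5.4 and Proposition 5.5 of [17], whose constants are $6$ and $24$ in place of $4$ and $8$.

### 4.3. The group Dantzig selector approach

A group Dantzig selector is any minimizer of $\mathcal R(B)$ subject to $\mathcal R^*\{\nabla\mathcal L(B)\}\le\lambda$.

**Theorem 4.2.** *Suppose that Assumption 3.1 and $\mathrm{RE}(1,\kappa)$ hold, that $\lambda\ge\lambda_0$, and that*

$$100\,\sigma_X^2\|\Omega\|_{\rm op}\sqrt s\,\delta_X\le\kappa. \tag{4.3}$$

*With probability at least $1-(1/p+1/q)^2-1/p$, group Dantzig selectors exist and satisfy (4.1).*

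This contains Theorem 5.7 of [17]. Indeed, the left-hand side of (4.3) equals $200\pi\sigma_X^2\|\Omega\|_{\rm op}\sqrt{s\ln(p)/n}$, whereas their hypothesis $\kappa'_{\rm D,G}\ge\kappa_{\rm D,G}$ implies

$$1024(1+\sqrt5)\pi\,\mathcal C(\Sigma_{XX})\|\Omega\|_{\rm op}\sqrt{s\ln(12p)/n}\le\kappa .$$

Their condition (5.17) implies

$$\lambda\ge C_2\big\{\sqrt{\mathcal C(\Sigma_{XX})}\,\|B^*\Omega\|_{\rm op}+\sqrt{\mathcal C(\Sigma_{YY})}\,\|\Omega\|_{\rm op}\big\}\rho\ge\lambda_0 .$$

Their conclusion is (4.1), with the smaller probability $1-(1/p+1/q)^2-9/p$.

## 5. Mathematical arguments

### 5.1. Preliminaries

Apart from Sheppard's formula, only the following textbook facts are used.

- Hoeffding's lemma: $\mathrm Ee^{t(V-\mathrm EV)}\le e^{t^2/2}$ when $|V|\le1$.
- Schur's theorem: Hadamard products of positive semidefinite matrices are positive semidefinite.
- Brouwer's fixed point theorem.
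- Itô's formula, the representation of bounded Brownian martingales as stochastic integrals, and the bound $\mathrm E\exp\{L(1)-[L](1)/2\}\le1$ for a continuous martingale $L$ starting at $0$; see [14].

**Lemma 5.1.** *For $I\in\{X,Y\}$ and every vector $u$, we have $\mathrm E\exp(u^\top\xi_I)\le\exp(\sigma_I^2\|u\|_{\ell_2}^2/2)$.*

*Proof.* Put $c=\sigma_I^2$, and let $w$ be a Brownian motion with covariance $\Sigma_{II}$. Then $\xi_I$ has the law of $\operatorname{sgn}w(1)$, and each $w_j$ is a standard Brownian motion.

Let $m_j$ be the martingale, in the filtration of $w_j$, with terminal value $m_j(1)=\exp\{cu_j\operatorname{sgn}w_j(1)\}$. It starts at $\cosh(cu_j)$ and is bounded above and away from zero. Hence $dm_j=c\,m_jh_j\,dw_j$ for a square-integrable adapted process $h_j$. Itô's formula for $c^{-1}\ln m_j$ gives

$$u_j\operatorname{sgn}w_j(1)=\frac{\ln\cosh(cu_j)}c+\int_0^1h_j\,dw_j-\frac c2\int_0^1h_j^2\,dt .$$

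In the filtration of $w$, the martingale $L=\sum_j\int h_j\,dw_j$ satisfies

$$[L](1)=\int_0^1h^\top\Sigma_{II}h\,dt\le c\int_0^1\|h\|_{\ell_2}^2\,dt.$$

Summing over $j$ and using $\ln\cosh x\le x^2/2$, we get

$$u^\top\operatorname{sgn}w(1)\le c\|u\|_{\ell_2}^2/2+L(1)-[L](1)/2 .$$

Exponentiate and take expectations. □

**Lemma 5.2.** *Let $\mathcal F$ be a quadratic function on $\mathbb R^{p\times m}$ with Hessian operator $\mathcal H$. Let $B^*$ be any matrix whose rows vanish outside a set $S$ of size $s$, and let $\kappa,\lambda>0$. In each of the following cases, solutions $\widehat B$ exist and all satisfy (4.1).*

(i) *$\widehat B$ minimizes $\mathcal F+\lambda\mathcal R$, where $\mathcal R^*\{\nabla\mathcal F(B^*)\}\le\lambda/2$, $\mathcal H\succeq0$, and $\langle\Delta,\mathcal H\Delta\rangle\ge\frac34\kappa\|\Delta\|_{\ell_2}^2$ on $\mathbb C(S,3)$.*

(ii) *$\widehat B$ minimizes $\mathcal R$ subject to $\mathcal R^*(\nabla\mathcal F)\le\lambda$, where $B^*$ is feasible and $\langle\Delta,\mathcal H\Delta\rangle\ge\kappa\|\Delta\|_{\ell_2}^2$ on $\mathbb C(S,1)$.*

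*Proof.* Both problems have solutions by coercivity; in (i), the objective is at least $\lambda\mathcal R(B-B^*)/2$ minus a constant. With $\Delta=\widehat B-B^*$, we have $\mathcal H\Delta=\nabla\mathcal F(\widehat B)-\nabla\mathcal F(B^*)$ and

$$\mathcal R(B^*)-\mathcal R(\widehat B)\le\mathcal R(\Delta_S)-\mathcal R(\Delta_{S^c}).$$

In (i), optimality gives $\langle\nabla\mathcal F(\widehat B),\Delta\rangle\le\lambda\{\mathcal R(B^*)-\mathcal R(\widehat B)\}$. Therefore

$$0\le\langle\Delta,\mathcal H\Delta\rangle\le\tfrac\lambda2\{3\mathcal R(\Delta_S)-\mathcal R(\Delta_{S^c})\}\le\tfrac32\lambda\sqrt s\,\|\Delta\|_{\ell_2}.$$

So $\Delta\in\mathbb C(S,3)$ and $\|\Delta\|_{\ell_2}\le2\sqrt s\,\lambda/\kappa$.

In (ii), the inequality $\mathcal R(\widehat B)\le\mathcal R(B^*)$ gives $\Delta\in\mathbb C(S,1)$. Then

$$\kappa\|\Delta\|_{\ell_2}^2\le\langle\Delta,\mathcal H\Delta\rangle\le2\lambda\mathcal R(\Delta)\le4\lambda\sqrt s\,\|\Delta\|_{\ell_2}.$$

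In both cases, (1.3) yields the bound on $\mathcal R(\Delta)$. □

### 5.2. Proof of Proposition 2.1

Put $M=\widehat T-T$ and $N=n/2$. The matrix $M$ is symmetric with zero diagonal. Two general inequalities will be used.

First, $\widehat T$ is the average, over all pairings of the sample, of a mean of $N$ independent copies of $\xi\xi^\top$. By Jensen's inequality, for every non-random matrix $P$,

$$\mathrm E\exp(N\langle P,M\rangle)\le\big[\mathrm E\exp\{\xi^\top P\xi-\mathrm E(\xi^\top P\xi)\}\big]^N. \tag{5.1}$$

Second, suppose that a random vector $\zeta\in\mathbb R^m$ satisfies $\mathrm E\exp(v^\top\zeta)\le\exp(\sigma^2\|v\|_{\ell_2}^2/2)$ for all $v$. With $\gamma$ an independent standard Gaussian vector,

$$\mathrm E\exp\frac{\|\zeta\|_{\ell_2}^2}{4\sigma^2}=\mathrm E\exp\frac{\gamma^\top\zeta}{\sqrt2\,\sigma}\le\mathrm E\exp\frac{\|\gamma\|_{\ell_2}^2}4=2^{m/2}. \tag{5.2}$$

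*Step 1: Entries.* By (5.1) and Hoeffding's lemma,

$$\Pr(\pi|M_{k\ell}|/2>x)\le2\exp(-nx^2/\pi^2).$$

Take a union bound over the distinct off-diagonal entries of each block. This shows that $\pi M/2$ obeys the three bounds in (2.2), except with probability $1/p+2/(pq)+1/q^2$. Since $|W_{k\ell}|\le\pi|M_{k\ell}|/2$, so does $W$. On the same event, Taylor's formula gives

$$W_{XX}=\tfrac\pi2\,C\circ M_{XX}+Q,\qquad C=\cos(\pi T_{XX}/2),\qquad\|Q\|_{\ell_\infty}\le\delta_X^2/2. \tag{5.3}$$

*Step 2: Rows.* Fix $k\in[p]$, $I\in\{X,Y\}$, and a non-random matrix $F$ with $q$ columns and $\|F\|_{\rm op}\le1$. Put $\zeta^\top=e_k^\top M_{XI}F$.

For $v\in\mathbb R^q$, let $V=\xi_k\,\xi_I^\top Fv/N$. The factor $\xi_k=\pm1$ does not affect $\cosh V$. So Jensen's inequality, the inequality between arithmetic and geometric means, and Lemma 5.1 give

$$\mathrm Ee^{V-\mathrm EV}\le\mathrm Ee^V\,\mathrm Ee^{-V}\le(\mathrm E\cosh V)^2\le\exp(\sigma_I^2\|v\|_{\ell_2}^2/N^2).$$

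By (5.1), inequality (5.2) applies to $\zeta$ with $\sigma^2=4\sigma_I^2/n$. Markov's inequality then yields

$$\Pr(\|\zeta\|_{\ell_2}^2>32\sigma_I^2\rho^2)\le2^{q/2}e^{-2n\rho^2}\le1/(4p^4).$$

Note that $(\pi/2)\sqrt{32}<8.9$. We use this bound twice for each $k$, at a total cost of at most $1/(2p^2)$ in probability.

Taking $I=Y$ and $F$ the identity proves the first part of (2.3), because $|W_{k\ell}|\le\pi|M_{k\ell}|/2$.

For the second part, the $k$th row of $(C\circ M_{XX})B^*\Omega$ is

$$e_k^\top M_{XX}\operatorname{diag}(Ce_k)B^*\Omega,$$

and the non-random matrix $\operatorname{diag}(Ce_k)B^*\Omega$ has operator norm at most $\|B^*\Omega\|_{\rm op}$. The linear term in (5.3) therefore contributes at most $8.9\,\sigma_X\|B^*\Omega\|_{\rm op}\rho$. As $B^*\Omega$ has only $s$ nonzero rows, the remainder contributes

$$\mathcal R^*(QB^*\Omega)\le\tfrac12\sqrt s\,\delta_X^2\|B^*\Omega\|_{\rm op}\le0.1\,\|B^*\Omega\|_{\rm op}\,\rho .$$

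Here we used $\sqrt s\,\delta_X\le1/64$ and $\delta_X\le C_1\rho$. This proves (2.3).

*Step 3: Finitely many quadratic forms.* Let $s\ge1$, $t=\sqrt s\,\delta_X$ and $\eta=4\sigma_X^2t$. For a fixed nonzero $z\in\mathbb R^p$, put

$$V=(z^\top\xi_X)^2/(4\sigma_X^2\|z\|_{\ell_2}^2).$$

Lemma 5.1 and (5.2) give $\mathrm Ee^V\le\sqrt2$. Since $t\le1$ and $V\ge0$, comparison of power series shows that $e^{\pm tV}\le1\pm tV+t^2(e^V-1)$. Hence $\mathrm Ee^{\pm t(V-\mathrm EV)}\le e^{t^2/2}$. By (5.1) and Markov's inequality, the bound

$$|z^\top M_{XX}z|\le\eta\|z\|_{\ell_2}^2 \tag{5.4}$$

fails with probability at most $2e^{-Nt^2/2}=2p^{-\pi^2s}$.

There are at most $(2p)^{s+1}\le p^{4s}$ sums of $s+1$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, repetitions being allowed. So (5.4) holds for all such sums $z$, except with probability $2p^{-5s}\le1/(2p^2)$. The exceptional probabilities in Steps 1–3 add up to at most $(1/p+1/q)^2+1/p$.

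*Step 4: Averaging.* Fix a sample outside the exceptional events. Given $u$ with $\|u\|_{\ell_1}=1$, let $z$ be the sum of $s+1$ independent vectors, each equal to $\operatorname{sgn}(u_k)e_k$ with probability $|u_k|$. Then

$$\mathrm E(zz^\top)=(s+1)\{s\,uu^\top+\operatorname{diag}(|u|)\}.$$

Average (5.4) over $z$, recalling that $M_{XX}$ has zero diagonal. By homogeneity, we obtain for all $u\in\mathbb R^p$ that

$$|u^\top M_{XX}u|\le\eta(\|u\|_{\ell_2}^2+\|u\|_{\ell_1}^2/s).$$

Sum this over the columns $u_j$ of $U$. The triangle inequality for the rows of $|U|$ gives $\sum_j\|u_j\|_{\ell_1}^2\le\mathcal R(U)^2$, and so

$$|\langle U,M_{XX}U\rangle|\le\eta\{\|U\|_{\ell_2}^2+\mathcal R(U)^2/s\}. \tag{5.5}$$

The right-hand side depends only on the lengths of the rows of $U$.

It remains to insert the cosine weights. The matrix $K$ with entries $1-C_{k\ell}=1-\sqrt{1-\Sigma_{k\ell}^2}$ has unit diagonal. It is positive semidefinite by Schur's theorem, because the power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients and converges on $[-1,1]$. Hence $K\circ(UU^\top)=\widetilde U\widetilde U^\top$ for a matrix $\widetilde U$ with the same row lengths as $U$, and

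$$\langle U,(C\circ M_{XX})U\rangle=\langle U,M_{XX}U\rangle-\langle\widetilde U,M_{XX}\widetilde U\rangle .$$

Apply (5.5) to both terms, and apply (1.2) to $Q$. By (5.3),

$$|\langle U,W_{XX}U\rangle|\le(\pi\eta+t^2/2)\{\|U\|_{\ell_2}^2+\mathcal R(U)^2/s\}.$$

Since $\pi\eta+t^2/2\le(4\pi+1/128)\sigma_X^2t\le13\sigma_X^2t$, this proves (2.4). □

### 5.3. Proof of Proposition 3.2

*Step 1: The input matrix.* By (2.1) and (2.2), the gradient of the $\ell$th column loss at $\beta_\ell^*$ has entries at most $2\delta_X\|\beta_\ell^*\|_{\ell_1}+\delta_{XY}\le\lambda_\ell/2$ in absolute value. By (1.2) and (1.3), for $x\in\mathbb C(S_\ell,3)$,

$$x^\top\widehat\Sigma^+_{XX}x\ge(2\kappa_\ell-32s_\ell\delta_X)\|x\|_{\ell_2}^2\ge\kappa_\ell\|x\|_{\ell_2}^2 .$$

Lemma 5.2(i), applied to each column, shows that $\Delta=\widetilde B-B^*$ satisfies $\|\Delta\|_1\le b$. Now

$$\widehat\Lambda-\Lambda=W_{YY}-B^{*\top}W_{XX}B^*-\Delta^\top\widehat\Sigma_{XX}B^*-B^{*\top}\widehat\Sigma_{XX}\Delta-\Delta^\top\widehat\Sigma_{XX}\Delta .$$

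As $\|\widehat\Sigma_{XX}\|_{\ell_\infty}\le1$, Hölder's inequality gives $\|\widehat\Lambda-\Lambda\|_{\ell_\infty}\le\delta$.

*Step 2: A fixed point.* Put $a=1+8/\alpha\ge9$ and $r=\kappa_\Gamma(2\delta+\lambda_\Omega)$, so that $r\le(10/9)a\kappa_\Gamma\delta$. By (3.2),

$$\kappa_\Lambda dr\le0.1,\qquad\kappa_\Lambda^3dr^2\le0.9\,\delta .$$

Let $\mathcal V$ be the space of symmetric matrices supported on $J$, and let $\mathcal B=\{D\in\mathcal V:\|D\|_{\ell_\infty}\le r\}$. For $D\in\mathcal B$, we have $\|\Lambda D\|_{\rm op}\le\kappa_\Lambda dr\le0.1$. As $\Lambda D$ is similar to $\Lambda^{1/2}D\Lambda^{1/2}$, the matrix $\Omega+D$ satisfies both bounds in (3.3). It thus suffices to find a solution of (3.1) in $\Omega+\mathcal B$; uniqueness follows from strict convexity.

At $\Omega+D$, the gradient of the smooth part of (3.1) is

$$\widehat\Lambda-(\Omega+D)^{-1}=\Lambda D\Lambda+G(D),\qquad G(D)=\widehat\Lambda-\Lambda-\Lambda D(\Omega+D)^{-1}D\Lambda. \tag{5.6}$$

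The columns of $D\Lambda$ have length at most $\kappa_\Lambda\sqrt d\,r$, and $\|(\Omega+D)^{-1}\|_{\rm op}\le\kappa_\Lambda/0.9$. Therefore

$$\|G(D)\|_{\ell_\infty}\le\delta+\kappa_\Lambda^3dr^2/0.9\le2\delta.$$

Map $D\in\mathcal B$ to the minimizer $H\in\mathcal V$ of

$$\langle H,\Lambda H\Lambda\rangle/2+\langle G(D),H\rangle+\lambda_\Omega\|\Omega+H\|_{\ell_1,\rm off}.$$

By strong convexity, this map is well defined and continuous. Optimality means that, on $J$, the matrix $-\{\Lambda H\Lambda+G(D)\}$ agrees with a subgradient of the penalty at $\Omega+H$. The entries of $\Lambda H\Lambda$ on $J$ form the vector $\Gamma_{JJ}H_J$, where $H_J$ lists the entries of $H$ on $J$. Hence

$$\|\Gamma_{JJ}H_J\|_{\ell_\infty}\le2\delta+\lambda_\Omega,$$

so that $H\in\mathcal B$. Brouwer's theorem provides a fixed point $H=D$.

By (5.6), the matrix $\Omega+D$ meets the optimality conditions of (3.1) on $J$. At an entry $e\notin J$, Assumption 3.1(b) bounds the gradient in absolute value by

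$$|\Gamma_{eJ}D_J|+2\delta\le(1-\alpha)(2\delta+\lambda_\Omega)+2\delta\le\lambda_\Omega,$$

because $\alpha\lambda_\Omega=8\delta$. The optimality conditions therefore hold there as well, and $\Omega+D$ solves (3.1). □

### 5.4. Proofs for Section 4

If $s\ge1$, testing the restricted eigenvalue condition on $\Delta=e_ke_1^\top$ with $k\in S$ gives $\kappa\le\|\Omega\|_{\rm op}/2$. So each of (4.2) and (4.3) implies $\sqrt s\,\delta_X\le1/64$. If $s=0$, this inequality is trivial, and so are the curvature conditions of Lemma 5.2, since the cones reduce to $\{0\}$.

Work on the event of Proposition 2.1, on which (3.3) also holds. Since $\Sigma_{XY}=\Sigma_{XX}B^*$,

$$\nabla\mathcal L(B^*)=(W_{XX}B^*\Omega-W_{XY}\Omega)\,\Lambda\widehat\Omega .$$

By (2.3) and (3.3), it follows that

$$\mathcal R^*\{\nabla\mathcal L(B^*)\}\le\lambda_0. \tag{5.7}$$

For $\Delta\in\mathbb C(S,c)$, put $U=\Delta\widehat\Omega^{1/2}$. Under $\mathrm{RE}(c,\kappa)$, the bounds (3.3) and (1.3) give

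$$\begin{aligned}\langle U,\Sigma_{XX}U\rangle&\ge1.8\,\kappa\|\Delta\|_{\ell_2}^2,\\ \|U\|_{\ell_2}^2&\le1.1\,\|\Omega\|_{\rm op}\|\Delta\|_{\ell_2}^2,\\ \mathcal R(U)^2&\le1.1\,(1+c)^2s\,\|\Omega\|_{\rm op}\|\Delta\|_{\ell_2}^2 .\end{aligned} \tag{5.8}$$

*Proof of Theorem 4.1.* The Hessian of $\mathcal L^+$ is positive semidefinite. By (2.1) and (2.2), we have $\|\widehat\Sigma^+_{XX}-\Sigma_{XX}\|_{\ell_\infty}\le1.8\,\delta_X$. For $\Delta\in\mathbb C(S,3)$, inequalities (1.2), (5.8) and (4.2) then give

$$\langle\Delta,\widehat\Sigma^+_{XX}\Delta\widehat\Omega\rangle=\langle U,\widehat\Sigma^+_{XX}U\rangle\ge(1.8\,\kappa-32\|\Omega\|_{\rm op}s\delta_X)\|\Delta\|_{\ell_2}^2\ge0.8\,\kappa\|\Delta\|_{\ell_2}^2 .$$

In case (a), the identity $\nabla\mathcal L^+(B^*)=\{(\widehat\Sigma^+_{XX}-\Sigma_{XX})B^*-W_{XY}\}\widehat\Omega$, together with (2.3) and (3.3), yields

$$\mathcal R^*\{\nabla\mathcal L^+(B^*)\}\le1.1\,\|\Omega\|_{\rm op}(1.8\sqrt q\,\|B^*\|_1\delta_X+9\sigma_Y\rho)\le\lambda/2 .$$

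In case (b), we have $\mathcal L^+=\mathcal L$, and (5.7) gives the same bound $\lambda/2$. Lemma 5.2(i) applies in both cases. □

*Proof of Theorem 4.2.* By (5.7), the matrix $B^*$ is feasible. For $\Delta\in\mathbb C(S,1)$, inequalities (2.4), (5.8) and (4.3) give

$$\langle\Delta,\widehat\Sigma_{XX}\Delta\widehat\Omega\rangle=\langle U,\widehat\Sigma_{XX}U\rangle\ge(1.8\,\kappa-72\,\sigma_X^2\|\Omega\|_{\rm op}\sqrt s\,\delta_X)\|\Delta\|_{\ell_2}^2\ge\kappa\|\Delta\|_{\ell_2}^2 .$$

Lemma 5.2(ii) applies. □

## 6. Discussion

Suppose that $\sigma_X$, $\sigma_Y$, $\|\Omega\|_{\rm op}$, $\|B^*\Omega\|_{\rm op}$ and $1/\kappa$ are bounded. Under the hypotheses of Theorem 4.2, the choice $\lambda=\lambda_0$ then gives

$$\|\widehat B-B^*\|_{\ell_2}\lesssim\sqrt{s(q+\ln p)/n}.$$

In [17], this rate is deduced under two further conditions, listed in their Eq. (5.20): a bounded error bound for $\widehat\Omega$, and a bounded ratio $\ln(p)/\sqrt n$. Neither is needed here. The first is replaced by the relative bound (3.3). The second came from the Taylor remainder $Q$, which is negligible because only $s$ of its columns meet $B^*$.

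The graphical Lasso enters Section 5.4 only through (3.3). Both theorems therefore remain valid for any other estimator of $\Omega$, even one computed from the same sample, on the event where that estimator satisfies (3.3). Assumption 3.1 can then be dropped.
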